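# Enumeration is Conditionally Optimal for Non-additive Security Games on Every Independence System

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Shroff reduced security games with non-additive utilities and several attacker resources to the optimization of a low-degree polynomial over the defender's strategy space. This leaves open which strategy spaces are tractable. We answer the question for zero-sum games over every independence system, that is, every strategy space closed under taking subsets.

Let the system have $N$ members on $n$ targets, and let the attacker strike at most $c$ targets, for a constant $c$. Enumeration solves the game at cost $N\,\mathrm{poly}(n)$. We prove lower bounds for each individual system, assuming exponential-time hypotheses for circuits at all large input lengths. Under ETH, the case $c=2$ needs circuits of size $N^{\Omega(1)}/\mathrm{poly}(n)$, so a class of systems has polynomial-size circuits exactly when $N$ is polynomial. The bound rises to $N^{1-\epsilon}/\mathrm{poly}(n)$ for $c=3$ under the Max-3-SAT hypothesis, and for some $c=c(\epsilon)$ under SETH. These bounds also hold for monotone utilities if protection has a cost. For matroids they hold for monotone utilities without a cost, with $N$ the number of bases.

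The main tool is an unconditional theorem that encodes $N^{1-\epsilon}$ members by $O_\epsilon(\log N)$ linear Boolean features. For arbitrary set systems with additive costs and an additive best-response oracle, we also show that the VC dimension governs the cost of approximate equilibria, with a lower bound under Gap-ETH.

## 1. Introduction

A security agency can protect only some of its targets at any time. The combinations that it can protect are fixed by staffing, geography and timetables. A *security game* asks how to randomize over these combinations against an attacker who anticipates the policy.

The number of combinations is usually enormous, and the practical success of security games rests on never having to list them. With additive utilities, only the probability of covering each target matters. The structure of the strategy space, such as a matroid, a matching or a flow, then leads to a polynomial time algorithm [3, 4, 5].

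### 1.1 Motivation

Targets are often dependent. Two nodes may disconnect a network when they fail together, although neither matters alone. Wang and Shroff [1] modeled this with non-additive utilities and an attacker who strikes up to $c$ targets. They reduced the game to a *defender oracle problem*, the optimization of a degree-$c$ polynomial over the strategy space, and proposed this reduction as a way to find polynomially solvable classes.

The oracle problem is NP-hard in general. An agency, however, faces one particular strategy space, and a worst-case result does not say whether that space is hard.

**Example 1.** A city has $n$ targets and $k=\lceil\log\log n\rceil$ patrols. Each patrol protects at most one target, and an arbitrary list of rules forbids certain combinations. There are at most $(n+1)^k$ allocations, so the game has a quasi-polynomial time algorithm and is unlikely to be NP-hard. At most $k$ targets can be switched on and off independently, which suggests a lower bound of only $2^k\approx\log n$. One might therefore hope that some well-structured rules leave superpolynomially many allocations and still permit an efficient algorithm. We show that, under ETH, no such rules exist.

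### 1.2 Related Works

One line of research concerns the complexity of security games. Kiekintveld et al. [4] introduced compact representations, and Korzhyk et al. [5] classified several scheduling constraints. Xu [3] proved that the game with one attacker resource is equivalent to linear optimization over the strategy space. Wang, Liu and Shroff [2] and Wang and Shroff [1] treated non-additive utilities. Their tractable non-additive cases all restrict the utilities. Closure under subsets is the familiar assumption that subsets of schedules are schedules [6].

A second line gives lower bounds for particular feasible sets. Examples are permutations under ETH [9], and sets of a fixed size through hyperclique problems [10]. Lee, Onn and Weismantel [11] prove oracle lower bounds for specially constructed independence systems. Extension complexity bounds [12] apply to linear formulations. Grohe [7] and Marx [8] prove lower bounds for every class of interaction graphs of unbounded treewidth. Our question is the counterpart of theirs: the feasible set is prescribed, and the interactions are free.

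The closest work in technique embeds a Boolean cube in an arbitrary large family. Papadimitriou, Schapira and Singer [14] used the Sauer–Shelah lemma [13] in this way to prove hardness for truthful mechanisms. Ajtai [15] and Micciancio [16] mapped large families onto a cube by counting intersections with chosen sets, as we do. These results can lose an unbounded factor in the dimension of the cube. In Example 1, the Sauer–Shelah lemma gives dimension at most $k$, while $\log N$ can be about $k\log n$. We remove this loss for independence systems.

**Table 1: Solution status for unrestricted non-additive utilities.** Factors polynomial in the input length are omitted. The hypotheses and variants are defined in Section 2.

| Strategy space | Task | Upper bound | Lower bound in this paper |
|---|---|---|---|
| Any independence system | Exact, $c\ge2$ | $N$ | $N^{\Omega(1)}$ (ETH) |
| Any independence system | Exact, $c\ge3$ | $N$ | $N^{1-\epsilon}$ (Max-3-SAT) |
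| Any independence system | Exact, $c\ge c(\epsilon)$ | $N$ | $N^{1-\epsilon}$ (SETH) |
| Any system of sets of size $\le k$ | Exact, $c\ge2$ | $N$ | $N^{\Omega(1/\log(2+k/\log N))}$ (ETH) |
| Any system of VC dimension $d$ | Small constant error, $c=2$, with costs | $2^{O(d)}$ additive oracle calls | $2^{\Omega(d)}$ (Gap-ETH) |

### 1.3 Our Results

We study three questions.

- Which strategy spaces make the non-additive game polynomially solvable?
- Can any strategy space be solved substantially faster than by enumeration?
- What changes when a small additive error is allowed?

Our contributions are as follows.

1. We prove a short encoding theorem for *thin* families. These include all independence systems, the bases of any matroid, and the source–sink paths of any acyclic digraph (Theorem 4).
2. We show that threshold questions about the game value suffice to solve the oracle problem. Monotone utilities are enough if protection has a cost, or if only the largest allocations are to be searched (Lemma 3).
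3. We deduce the conditional exact lower bounds in Table 1 (Theorem 5). We also give a version for ordinary uniform algorithms over regularly growing sequences of systems (Theorem 6).
4. We give an approximation algorithm for arbitrary set systems with an additive oracle. For small constant error and $c=2$, its exponential dependence on the VC dimension is necessary under Gap-ETH (Theorem 7).

We do not obtain the exponent $1-\epsilon$ for all set systems. For $c=2$ we obtain it only under an additional assumption on weighted quadratic optimization.

Section 2 gives the model. Section 3 presents the encoding, and Section 4 the exact lower bounds. Section 5 treats approximation, Section 6 gives applications, and Section 7 concludes. The proofs are in the Appendix.

## 2. Model and Preliminary

### 2.1 Problem Description

Logarithms are to base 2. We identify a set $D\subseteq[n]$ with its indicator vector $x\in\{0,1\}^n$.

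**Players and strategies.** There are $n\ge2$ targets. The attacker chooses a set in $\mathcal A=\{A\subseteq[n]:|A|\le c\}$, where $c\ge2$ is a constant. The defender chooses a set in a nonempty family $\mathcal D\subseteq2^{[n]}$. We call $\mathcal D$ an *independence system* if it is closed under taking subsets.

**Payoff structure.** Following [1], there are benefit and loss functions $B,L:\mathcal A\to\mathbb Q$. As in [1, Section 6] and [2], protecting target $i$ may also have a cost $\lambda_i\ge0$. The defender loses

$$U(A,D)=B(A\setminus D)+L(A\cap D)+\sum_{i\in D}\lambda_i .$$

The convention $B>L$ of [1] can always be met by subtracting one constant from all values of $L$, including $L(\emptyset)$. This only shifts $U$, so we do not impose it.

**Solution concept.** The game is zero-sum, with value

$$\mathrm{val}=\min_q\max_{A\in\mathcal A}\ \mathbb E_{D\sim q}\,U(A,D).$$

The minimizers are the defender's Nash strategies and also its strong Stackelberg strategies. The *value problem* asks whether $\mathrm{val}\le\theta$ for a given rational $\theta$. An explicit equilibrium strategy reveals the value, so it suffices to prove lower bounds for this problem.

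We speak of *synergy utilities* if $L=0$, $B\ge0$, and $B(A)=0$ whenever $|A|<c$. An attack then pays only if it strikes $c$ targets that are all unprotected. These utilities are monotone: more protection never increases the damage.

**Definition 1 (Three variants).** We consider three variants of the value problem. Each has an associated family $\mathcal X$, and we write $N=|\mathcal X|$.

- *General:* $B$ and $L$ are arbitrary, there are no costs, and $\mathcal X=\mathcal D$.
- *Costly:* utilities are synergy utilities, all targets have the same cost, and $\mathcal X=\mathcal D$.
- *Free:* utilities are synergy utilities, there are no costs, and $\mathcal X$ consists of the members of $\mathcal D$ of maximum size.

The general variant is the zero-sum model of [1]. The free variant cannot be measured by $|\mathcal D|$, because it is trivial when $[n]\in\mathcal D$.

**Computational model.** A *solver for $\mathcal D$* is a Boolean circuit that decides the value problem for that fixed $\mathcal D$. Its input consists of the utilities, the cost and $\theta$, as rationals of a stated bit length. The circuit may depend on $\mathcal D$ in any way.

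### 2.2 Preliminaries

A family *shatters* a set $J$ if every subset of $J$ is the intersection of $J$ with a member. Its *VC dimension* is the largest size of a shattered set. We use three classical results.

**Theorem 1 (Sauer–Shelah [13]).** *A family on $m$ points with VC dimension at most $d$, where $1\le d\le m$, has at most $(em/d)^d$ members.*

**Theorem 2 (Membership and optimization [19, Section 4.3]).** *Let $Q$ be a compact convex set given by a membership oracle, a rational ball inside $Q$, and a rational ball containing $Q$. The minimum of a rational linear function over $Q$ can be approximated within any rational $\delta>0$, deterministically, in oracle time polynomial in the dimension and the bit length of these data.*

**Theorem 3 (Nets [24]).** *Let a family have VC dimension at most $d$, where $d\ge1$. Let $\mu$ be a distribution on its points, and let $0<\alpha\le1/2$. With probability at least $1/2$, a sample of $O((d/\alpha)\log(1/\alpha))$ points meets every member of measure at least $\alpha$.*

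Let $\mathrm{Poly}_c(m)$ be the following problem. Given a multilinear polynomial $P$ of degree at most $c$ in $m$ variables, with integer coefficients of at most $m^2$ bits, decide whether $P(z)\le0$ for some $z\in\{0,1\}^m$. Let $S_c(m)$ be its minimum circuit size, and put

$$s_c=\liminf_{m\to\infty}\frac{\log S_c(m)}m .$$

Clearly $s_2\le s_3\le\dots\le1$. We use the following hypotheses.

- **ETH** [20] says that 3-SAT on $m$ variables needs size $2^{\Omega(m)}$. By sparsification, so does Independent Set on $m$ vertices. This is a quadratic problem, so $s_2>0$.
- **The Max-3-SAT hypothesis** (see [10]) says that Max-3-SAT needs size $2^{(1-o(1))m}$. The number of violated clauses is a cubic polynomial, so $s_3=1$.
- **SETH** [20] says that for each $\delta>0$ there is a $c$ such that $c$-SAT needs size $2^{(1-\delta)m}$. It gives $s_c\to1$.
- **Gap-ETH** [22] says that, for some constant gap, distinguishing satisfiable 3-CNFs with $O(m)$ clauses from those that are far from satisfiable needs size $2^{\Omega(m)}$.

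Unless stated otherwise, we take these hypotheses *for circuits and for all large $m$*. This form is stronger than the uniform one. It allows us to make a statement about each individual set system.

## 3. The Short Encoding of Thin Strategy Spaces

Our aim is to make the choice of one allocation simulate the choice of about $\log N$ Boolean variables. Each variable must be an affine function of the allocation, so that substitution does not raise the degree of a polynomial.

### 3.1 Motivating Example

Suppose that there are $k$ districts with $2^b$ targets each, and one patrol per district. Give the targets of each district distinct $b$-bit labels. Each bit of the label of the protected target is a linear function of $x$. We obtain $kb\approx\log N$ independent Boolean variables, although the VC dimension is only $k$.

Now suppose that the targets form $n/k$ disjoint schedules of size $k$, and that the defender protects a subset of one schedule. Here $\log N\approx k+\log(n/k)$, and naming every protected target in full would use about $k\log n$ bits. That is far too many. Once the first target is known, however, the others can have short names.

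The length of a label should thus depend on the number of choices left by the earlier labels. The difficulty is that this number varies between allocations, whereas a linear function must give each target one fixed label.

### 3.2 Formal Description

**Definition 2 (Thin family).** Let $\tau\ge1$. A family $\mathcal X\subseteq2^{[n]}$ with $N\ge2$ members is *$\tau$-thin* if there are sets $J,Z\subseteq[n]$ such that the sets $(D\triangle Z)\cap J$, for $D\in\mathcal X$, are distinct and have size at most $\tau\log N$.

A family of sets of size at most $k$ is always thin with $\tau=\max(1,k/\log N)\le n$. For many strategy spaces, $\tau$ is constant.

**Lemma 1 (Thin strategy spaces).** *Among families with at least two members, the following hold.*

1. *Every independence system is $1$-thin.*
2. *The bases of every matroid are $2$-thin.*
3. *The arc sets of the $s$–$t$ paths in every acyclic digraph are $1$-thin.*

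**Definition 3 (Encoding).** An *encoding of length $m$* is a map

$$\Phi(D)=\big(|(D\triangle Z)\cap T_1|,\dots,|(D\triangle Z)\cap T_m|\big),$$

where $Z,T_1,\dots,T_m\subseteq[n]$. Its *Boolean image* is $Y=\Phi(\mathcal X)\cap\{0,1\}^m$.

Each coordinate of $\Phi$ is an affine function of $x$ with integer coefficients and values in $\{0,\dots,n\}$. The main result of this section is unconditional.

**Theorem 4 (Short encoding).** *For $\tau\ge1$ and $0<\eta<1$ there is a number $K=(2\tau/\eta)^{O(1)}$ such that every $\tau$-thin family with $N$ members has an encoding with*

$$m\le K\log N\qquad\text{and}\qquad|Y|\ge N^{1-\eta}.$$

Neither bound depends on $n$. The proof turns sets into words by color coding [17]. It then keeps a large subfamily whose words branch at similar rates, in the spirit of [18], and hashes each letter to a label of the matching length.

Combining the theorem with Theorem 1 gives a complete cube.

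**Corollary 1 (Complete cube).** *Every $\tau$-thin family with $N$ members has an encoding with $Y=\{0,1\}^m$ and $m=\Omega(\log N/\log(2\tau))$.*

For independence systems this dimension is $\Omega(\log N)$, which is the best possible order.

## 4. Solving the Game is Conditionally as Hard as Enumeration

We first record the upper bound against which the results are measured.

**Lemma 2 (Enumeration).** *Every $\mathcal D$ has a solver of size $|\mathcal D|\,\mathrm{poly}(n,\ell)$ for $\ell$-bit data. In the free variant, $|\mathcal D|$ can be replaced by $N$ if every member of $\mathcal D$ lies in a member of maximum size.*

The following theorem is the main result of the paper.

**Theorem 5 (Lower bound for every thin strategy space).** *The following statements hold in each of the three variants.*

*(a) Assume ETH. There is a constant $\gamma>0$, and for each $c\ge2$ a constant $a$, with this property. For every $\tau$ and every $\mathcal D$ whose family $\mathcal X$ is $\tau$-thin, every solver for $n^a$-bit data has size at least*

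$$N^{\gamma/\log(2\tau)}\big/n^a .$$

*(b) For all $\tau\ge1$ and $0<\epsilon<1$ there is a $\delta>0$ with this property. If $s_c>1-\delta$, then there is a constant $a$ such that, for every $\mathcal D$ whose family $\mathcal X$ is $\tau$-thin, every solver for $n^a$-bit data has size at least*

$$N^{1-\epsilon}\big/n^a .$$

*In particular, (b) applies to every $c\ge3$ under the Max-3-SAT hypothesis, and to every $c\ge c(\tau,\epsilon)$ under SETH.*

The proof has two steps. A solver for the game solves the oracle problem, and one oracle call replaces about $N$ steps of an exhaustive search.

### 4.1 Reduction from the Oracle Problem to the Game

**Definition 4 (Oracle problem).** Given a polynomial $g$ of degree at most $c$ with integer coefficients, decide whether $g(D)\le0$ for some $D\in\mathcal X$.

This is the decision form of the defender oracle problem of [1]. Reductions between games and their oracles appear in [1, 2, 3]. We need one that uses only threshold answers and that also works with synergy utilities.

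**Lemma 3 (The game solves the oracle problem).** *Suppose that we know which sizes occur in $\mathcal X$, and that we have a list of its $O(n^c)$ members of size below $c$ or above $n-c$. In each variant, the oracle problem can then be solved in deterministic polynomial time with calls to the value problem over the same $\mathcal D$ and with the same $c$.*

The idea is to divide the payoff of each attack $A$ by a parameter $u_A$. The vectors $u$ for which the value is at most $\theta$ form a convex set, even when there are costs. Minimizing $\sum_Au_A$ over this set answers the oracle problem.

### 4.2 Reduction from Exhaustive Search to the Oracle Problem

Write $v\oplus Y$ for the translate of $Y$ by $v$ modulo 2.

**Lemma 4 (Searching a translate).** *Suppose that we are given an encoding of length $m$, a vector $v\in\{0,1\}^m$, and an integer polynomial $P$ of degree at most $c$. In polynomial time we can construct an instance of the oracle problem whose answer is yes exactly when $P(z)\le0$ for some $z\in v\oplus Y$.*

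About $2^m/N^{1-\eta}$ translates cover the cube. A solver of size $N^{1-\epsilon}$ would therefore beat exhaustive search by a factor of about $N^{\epsilon-\eta}$. Since $m\le K\log N$, this saving is exponential in $m$. This is why the encoding must be short.

The same argument applies to uniform algorithms when the strategy spaces grow without large jumps.

**Theorem 6 (Uniform algorithms).** *For each $0<\epsilon<1$ there is a $\delta>0$ such that the following holds for every $c\ge2$. Let $\mathcal D_n\subseteq2^{[n]}$ be independence systems with a polynomial time membership test. Suppose that their sizes satisfy $N_n=n^{\omega(1)}$, and $N_{n+1}\le N_n^2$ for large $n$.*

*If a randomized algorithm solves the general or the costly variant over $\mathcal D_n$ in time $N_n^{1-\epsilon}\mathrm{poly}(n,\ell)$ for $\ell$-bit data, then $\mathrm{Poly}_c(M)$ has a randomized algorithm running in time $O(2^{(1-\delta)M})$.*

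For such sequences, the usual randomized forms of SETH and the Max-3-SAT hypothesis are therefore enough.

**Remark 1.** Theorem 5(b) also covers $c=2$ if $s_2=1$. We do not rely on this assumption. It would have to come from large coefficients, because Williams [21] beats exhaustive search for quadratic polynomials with small ones.

## 5. Approximate Equilibrium over Arbitrary Set Systems

We now allow any family $\mathcal D$ and any costs $\lambda_i\ge0$, and we normalize $B(A\setminus D)+L(A\cap D)$ to lie in $[0,1]$. An *additive oracle* returns a member of $\mathcal D$ that minimizes a given linear function, whose coefficients may have either sign.

**Theorem 7 (Approximation and VC dimension).** *Let $\mathcal D$ have VC dimension $d\ge1$.*

*(a) Given $d$, an additive oracle and $0<\epsilon\le1/2$, a randomized algorithm finds, with probability at least $2/3$, a defender strategy whose worst-case loss is at most $\mathrm{val}+\epsilon$. Its time and number of oracle calls are $(c/\epsilon)^{O(d)}$ times a polynomial in the input length.*

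*(b) Assume Gap-ETH. There are constants $\epsilon_0,\gamma>0$ such that, for large $d$, every circuit that approximates the value over $\mathcal D$ within $\epsilon_0$ has size at least $2^{\gamma d}$. This holds for $c=2$ and synergy utilities with additive costs.*

The algorithm combines multiplicative weights [25] with a net on the targets. VC dimension was used for a related purpose in coverage problems [26].

For an independence system, $d$ is the largest size of a member. Exact and approximate solution are thus governed by different quantities. In Example 1, every fixed accuracy takes polynomial time given the additive oracle. Under ETH, exact solution does not, unless the number of allocations is polynomial.

## 6. Consequences and Applications

### 6.1 Which Strategy Spaces are Tractable

Lemmas 1 and 2 and Theorem 5(a) immediately give the classification.

**Corollary 2 (Dichotomy).** *Assume ETH and fix $c\ge2$.*

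1. *In the general or costly variant, a class of independence systems has solvers of size $\mathrm{poly}(n,\ell)$ if and only if its systems have $\mathrm{poly}(n)$ members.*
2. *In the free variant, a class of matroids has such solvers if and only if its matroids have $\mathrm{poly}(n)$ bases.*

Under ETH, an efficient exact method for a superpolynomially large independence system must therefore restrict the utilities, as the submodular and separable cases of [1, 2] do.

### 6.2 Applications

We revisit the domains discussed in [1]. In each case, ETH gives the lower bound $N^{\Omega(1)}$ for $c=2$, and the Max-3-SAT hypothesis gives $N^{1-\epsilon}$ for $c=3$, up to factors polynomial in $n$.

**Checkpoint placement.** With $k$ interchangeable resources, $\mathcal D$ is a uniform matroid. The bounds hold in the free variant with $N=\binom nk$.

**Geographically constrained patrolling.** If each resource protects one target from its own list, $\mathcal D$ is a transversal matroid. For every choice of lists, the bounds hold in the free variant, with $N$ the number of largest protectable sets.

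**Air marshal scheduling.** If subsets of schedules are schedules, every timetable defines an independence system. The bounds hold in the general and costly variants, with $N$ the number of protectable sets of flights.

**Spatio-temporal patrolling.** Suppose that one patrol follows a route through a layered time-expanded network whose arcs are the targets. All routes have the same length. For every such network, the bounds hold in the free variant, with $N$ the number of routes.

**Polynomial optimization.** The proof of Theorem 5 passes through the oracle problem, so its bounds hold for that problem too. They apply, for example, to quadratic and cubic optimization over the spanning trees of any fixed connected graph.

## 7. Conclusions and Future Work

We have shown that, under exponential-time hypotheses, the number of pure strategies governs the exact complexity of the zero-sum non-additive game over any independence system. The reason is combinatorial: almost all of the $\log N$ bits needed to describe a member can be read by $O(\log N)$ linear Boolean features.

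Two questions remain open.

- **Families that are not thin.** Can the factor $\log(2\tau)$ be removed from Theorem 5(a)? This would extend the dichotomy to every set system.
- **The exponent for two attacker resources.** If $s_2<1$, which strategy spaces admit a saving over enumeration?

# Appendix

## A. Results in Section 3

### A.1 Proof of Lemma 1

For an independence system, take $J=[n]$ and $Z=\emptyset$. A member of size $k$ has $2^k$ subsets, so $k\le\log N$.

For a matroid, take $J=[n]$ and let $Z$ be any basis. Let $D$ be a basis with $|D\setminus Z|=k$. Each subset $S\subseteq D\setminus Z$ extends to a basis using elements of $Z$. The part of this basis outside $Z$ is $S$, so we obtain $2^k$ distinct bases. Thus $|D\triangle Z|=2k\le2\log N$.

For an acyclic digraph, let $\pi(v)$ be the number of paths from $v$ to $t$. At each vertex $v\ne t$ with $\pi(v)>0$, mark one outgoing arc whose head has the largest value of $\pi$. Let $J$ be the set of unmarked arcs, and let $Z=\emptyset$.

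Along an $s$–$t$ path, $\pi$ is nonincreasing from $N$ to $1$, and each unmarked arc divides it by at least 2. The path therefore has at most $\log N$ unmarked arcs. These arcs determine the path, since at all its other vertices it takes the marked arc. ∎

### A.2 Proof of Theorem 4

Let $h=\log N\ge1$ and $\mathcal F=\{(D\triangle Z)\cap J:D\in\mathcal X\}$. This family has $N$ members, each of size at most $\tau h$. Put

$$r=\lceil4\tau^2h/\eta\rceil\le5\tau^2h/\eta .$$

Choose an integer $b=O(\eta^{-1}\log(2\tau/\eta))$ large enough that

$$\log\big(e(1+5\tau^2b/\eta)\big)\le\eta b/4\qquad\text{and}\qquad2^b\ge40\tau^2/\eta^2. \tag{1}$$

We will twice use the inequality $1-y\ge4^{-y}$, valid for $0\le y\le1/2$.

**Step 1: From sets to words.** Color the elements of $J$ independently and uniformly with $r$ colors. A set of size $k\le\tau h\le r/4$ receives distinct colors with probability

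$$\prod_{i<k}(1-i/r)\ge2^{-k^2/r}\ge N^{-\eta/4}.$$

Fix a coloring under which at least $N^{1-\eta/4}$ members of $\mathcal F$ have distinct colors. Write each such member as a word $f=(f_1,\dots,f_r)$. The letter $f_j$ is its element of color $j$, or a blank if it has none. Let $\mathcal W$ be the set of these words.

**Step 2: Equalizing the branching.** For $f\in\mathcal W$, let $\nu_j(f)$ be the number of words of $\mathcal W$ that share its first $j$ letters. Then $N\ge\nu_0\ge\dots\ge\nu_r=1$. Define the *profile* of $f$ by

$$t_j(f)=\left\lfloor\frac1b\log\frac{\nu_{j-1}(f)}{\nu_j(f)}\right\rfloor,\qquad j=1,\dots,r .$$

These are nonnegative integers, and by telescoping their sum is at most $h/b$. By (1), the number of possible profiles is at most

$$\binom{r+\lfloor h/b\rfloor}{\lfloor h/b\rfloor}\le\big(e(1+rb/h)\big)^{h/b}\le N^{\eta/4}.$$

Some profile $(t_1,\dots,t_r)$ is therefore shared by a set $\mathcal G\subseteq\mathcal W$ with $|\mathcal G|\ge N^{1-\eta/2}$.

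Consider a prefix of length $j-1$ of a word in $\mathcal G$. Each letter that follows this prefix in $\mathcal G$ accounts for more than a $2^{-b(t_j+1)}$ fraction of the words of $\mathcal W$ with that prefix. Hence fewer than $2^{b(t_j+1)}$ letters follow it in $\mathcal G$.

**Step 3: Short labels.** Put $m_j=b(t_j+2)$. Give each element of color $j$ an independent uniform label in $\{0,1\}^{m_j}$, and give the blank the zero label. Two distinct letters at position $j$ then have equal labels with probability $2^{-m_j}$.

Call $f\in\mathcal G$ *clean* if, for every $j$, the label of $f_j$ differs from the labels of all other letters that follow $(f_1,\dots,f_{j-1})$ in $\mathcal G$. By Step 2, the condition at one position fails with probability at most $2^{-b}$. Different positions use independent labels. By (1), $f$ is clean with probability at least

$$(1-2^{-b})^r\ge2^{-2r/2^b}\ge N^{-\eta/4}.$$

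Fix labels for which at least $N^{1-3\eta/4}$ words are clean. Two distinct clean words have different labels at the first position where they differ. Their concatenated labels are therefore distinct.

**Step 4: The encoding.** For $j\le r$ and $i\le m_j$, let $T_{j,i}\subseteq J$ consist of the elements of color $j$ whose label has a 1 in position $i$. If $D$ corresponds to a word $f\in\mathcal W$, then $|(D\triangle Z)\cap T_{j,i}|$ is the $i$th bit of the label of $f_j$. Hence $|Y|\ge N^{1-3\eta/4}\ge N^{1-\eta}$. The length is

$$m=\sum_jm_j\le h+2br\le(1+10b\tau^2/\eta)\,h ,$$

so we can take $K=1+10b\tau^2/\eta$. ∎

**Finding the encoding.** Fix $\tau$ and $\eta$, suppose that $N^{\eta/4}\ge4$, and suppose that $\mathcal F$ is given as a list. We can then afford to lose a factor 2 in each of Steps 1 and 3. A random variable in $[0,N]$ with mean at least $\mu\ge1$ reaches $\mu/2$ with probability at least $1/(2N)$. Each trial can be checked in time $N^2\mathrm{poly}(n)$. Repeated sampling thus finds an encoding as in Theorem 4 in time $N^3\mathrm{poly}(n)$, with probability at least $0.99$.

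### A.3 Proof of Corollary 1

Apply Theorem 4 with $\eta=1/2$. Since $|Y|\ge\sqrt N>1$, the VC dimension $d$ of $Y$ is at least 1. Theorem 1 gives

$$\sqrt N\le\left(\frac{eK\log N}d\right)^d.$$

With $t=(\log N)/d$, this reads $t/2\le\log(eKt)$. Hence $t=O(\log K)=O(\log(2\tau))$. Keep only $d$ coordinates of $\Phi$ that $Y$ shatters. ∎

## B. Results in Section 4

### B.1 Proof of Lemma 2

By the minimax theorem, the value is the largest $v$ for which some distribution $p$ on $\mathcal A$ satisfies $\sum_Ap_AU(A,D)\ge v$ for every $D\in\mathcal D$. This linear program has $O(n^c)$ variables. The ellipsoid method [19] solves it with polynomially many separation calls, and each call scans $\mathcal D$ once.

In the free variant, the constraint for a set follows from the constraint for any superset. Only maximal members need to be scanned. ∎

### B.2 Proof of Lemma 3

We check the listed members directly. It remains to fix a size $k$ that occurs in $\mathcal X$, with $c\le k\le n-c$, and to decide whether $g(D)\le0$ for a member of that size.

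Put $j_0=n-k$. Let $\mathcal A_c$ be the family of $c$-element sets, and write $y_T(D)=\mathbf 1\{T\cap D=\emptyset\}$.

**Step 1: Making $g$ homogeneous.** The function $g-1/2$ is a linear combination of the $y_T$ with $|T|\le c$. When $|D|=k$, we have

$$\binom{j_0-|T|}{c-|T|}\,y_T(D)=\sum_{A\in\mathcal A_c,\ A\supseteq T}y_A(D),$$

and the binomial coefficient is positive. We can therefore compute rationals $a_A$ such that

$$g(D)-\tfrac12=\sum_{A\in\mathcal A_c}a_Ay_A(D)\qquad\text{whenever }|D|=k. \tag{2}$$

**Step 2: Penalizing the other sizes.** Put

$$W=2\Big(1+\sum_A|a_A|\Big),\qquad\kappa=\binom{j_0}{c-1}-\frac12 .$$

The increments $\binom{j+1}c-\binom jc=\binom j{c-1}$ are nondecreasing in $j$. They are at least $\kappa+1/2$ for $j\ge j_0$, and at most $\kappa-1/2$ for $j<j_0$. Thus

$$\binom jc-\binom{j_0}c-\kappa(j-j_0)\ge\frac12\qquad\text{for all integers }j\ge0,\ j\ne j_0. \tag{3}$$

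Choose $\lambda$ and $\rho$ according to the variant:

- in the free variant, $\lambda=\rho=0$;
- in the costly variant, $\lambda=W\kappa$ and $\rho=0$;
- in the general variant, $\lambda=0$ and $\rho=W\kappa/\binom k{c-1}$.

For $A\in\mathcal A_c$, define the nonnegative function

$$\varphi_A(D)=(a_A+W)\,y_A(D)+\rho\,\mathbf 1\{A\subseteq D\}.$$

Also define

$$\theta=W\binom{j_0}c+\rho\binom kc+\lambda k,\qquad F(D)=\sum_A\varphi_A(D)+\lambda|D|-\theta .$$

With $j=n-|D|$, we have

$$F(D)=\sum_Aa_Ay_A(D)+W\left[\binom jc-\binom{j_0}c\right]+\rho\left[\binom{|D|}c-\binom kc\right]+\lambda(|D|-k).$$

We claim that, for $D\in\mathcal D$,

$$F(D)=g(D)-\tfrac12\ \text{ if }|D|=k,\qquad F(D)\ge1\ \text{ otherwise}. \tag{4}$$

The first part is (2). For the second, convexity gives

$$\binom{|D|}c-\binom kc\ge\binom k{c-1}(|D|-k).$$

In the costly and general variants, the last two terms of $F$ therefore sum to at least $W\kappa(|D|-k)=-W\kappa(j-j_0)$. By (3), $F(D)\ge W/2-\sum_A|a_A|=1$. In the free variant, $k$ is the maximum size. Then $j>j_0$, the first bracket is at least 1, and (4) again follows.

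**Step 3: A convex family of games.** For a positive vector $u\in\mathbb R^{\mathcal A_c}$, define a game by

$$B(A)=\frac{a_A+W}{u_A},\qquad L(A)=\frac\rho{u_A}\qquad(A\in\mathcal A_c).$$

Set $B=L=0$ on smaller sets, and give every target the cost $\lambda$. This game belongs to the required variant. Apart from the cost, an attack $A\in\mathcal A_c$ pays $\varphi_A(D)/u_A$, and a smaller attack pays 0.

Let $\sigma(q)=\theta-\lambda\,\mathbb E_q|D|$. The value is at most $\theta$ exactly when some mixed strategy $q$ satisfies

$$\mathbb E_q\varphi_A\le\sigma(q)\,u_A\qquad\text{for all }A\in\mathcal A_c. \tag{5}$$

Every such $q$ has $\sigma(q)>0$. Indeed, (5) implies $\sigma(q)\ge0$. If $\sigma(q)=0$, then all $\mathbb E_q\varphi_A$ vanish, and so $\mathbb E_qF=0$. But a set of size $k$ has $\varphi_A>0$ for some $A$, so $q$ gives no weight to such sets. Then (4) gives $\mathbb E_qF\ge1$, a contradiction.

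Put $R=2W+\rho$ and $\xi=1/(4\theta|\mathcal A_c|)$. Let $Q$ be the set of $u\in[\xi,3R]^{\mathcal A_c}$ whose game has value at most $\theta$. The value problem is a membership oracle for $Q$, and $Q$ is compact because the value is continuous in $u$.

Write $\sigma_0=\theta-\lambda k$, so that $1\le\sigma_0\le\theta$. Since $\varphi_A\le R$, any pure strategy of size $k$ shows that $Q$ contains $[R,3R]^{\mathcal A_c}$.

To see that $Q$ is convex, let $q$ and $q'$ satisfy (5) for $u$ and $u'$, and let $0\le t\le1$. Put

$$z=\frac t{\sigma(q)}+\frac{1-t}{\sigma(q')},\qquad q''=\frac1z\left(\frac{t\,q}{\sigma(q)}+\frac{(1-t)\,q'}{\sigma(q')}\right).$$

Then $q''$ is a distribution with $\sigma(q'')=1/z$, and it satisfies (5) for $tu+(1-t)u'$.

**Step 4: Reading off the answer.** Suppose that some $D\in\mathcal D$ of size $k$ has $g(D)\le0$. By (4), $\sum_A\varphi_A(D)\le\sigma_0-1/2$. The vector $u_A=\varphi_A(D)/\sigma_0+\xi$ lies in $Q$, and

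$$\sum_Au_A\le1-\frac1{2\theta}+\frac1{4\theta}=1-\frac1{4\theta}.$$

Suppose instead that there is no such $D$. Since $g$ takes integer values, $F\ge1/2$ throughout $\mathcal D$. For any $u\in Q$, summing (5) gives

$$\sigma(q)\sum_Au_A\ge\sigma(q)+\mathbb E_qF>\sigma(q),$$

so $\sum_Au_A>1$.

All the numbers above have polynomial bit length. Theorem 2, applied with accuracy $1/(16\theta)$, distinguishes the two cases. ∎

### B.3 Proof of Lemma 4

Obtain $P_v$ from $P$ by replacing $z_i$ with $1-z_i$ wherever $v_i=1$. Let $H$ be an integer greater than $n^c$ times the sum of the absolute values of the coefficients of $P_v$. Then $|P_v(\Phi(D))|<H$ for all $D$. Define

$$g(D)=P_v(\Phi(D))+H\sum_{i=1}^m\Phi_i(D)\big(\Phi_i(D)-1\big).$$

Since $\Phi$ is affine and $c\ge2$, this is an integer polynomial of degree at most $c$ in $x$.

If $\Phi(D)$ is not Boolean, the sum is at least 2, and $g(D)>0$. If $\Phi(D)$ is Boolean, then $g(D)=P(v\oplus\Phi(D))$. ∎

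### B.4 Proof of Theorem 5

Let $G\ge1$ be the size of a solver. Fix an encoding whose length is bounded by a fixed polynomial in $n$. We hard-wire this encoding and the information required by Lemma 3.

By Lemmas 3 and 4, one translate of $Y$ can be searched for a solution of $\mathrm{Poly}_c(m)$ by a circuit of size $n^{O(1)}G$. The calls to the solver use numbers of $n^{O(1)}$ bits. These exponents do not depend on $\mathcal D$, and we take $a$ larger than them.

**(a)** Use the encoding of Corollary 1. Here $Y$ is the whole cube and $m\le\log N\le n$, so

$$S_2(m)\le n^{O(1)}G .$$

Under ETH, $S_2(m)=\Omega(2^{s_2m/2})$ with $s_2>0$. The bound follows from $m=\Omega(\log N/\log(2\tau))$. Constant factors are absorbed into $n^a$, since $n\ge2$.

**(b)** Put $\eta=\epsilon/2$, take $K$ and the encoding from Theorem 4, and put $\delta=\eta/K$. Note that $\delta$ does not depend on $c$, and that $m\le Kn$.

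Choose $\lceil m2^m/|Y|\rceil$ translates of $Y$ independently at random. A fixed point is missed with probability at most $e^{-m}<2^{-m}$, so some choice covers the cube. Searching all of these translates gives

$$S_c(m)\le2^mN^{\eta-1}n^{O(1)}G .$$

Since $|Y|\le2^m$, we have $m\ge(1-\eta)\log N$. If $N$ exceeds a suitable constant, the assumption $s_c>1-\delta$ therefore gives

$$S_c(m)\ge2^{(1-\delta)m}\ge2^mN^{-\eta},$$

where the last step uses $m\le K\log N$. Together these inequalities give $G\ge N^{1-\epsilon}/n^{O(1)}$. Bounded values of $N$ are covered by increasing $a$. ∎

### B.5 Proof of Theorem 6

Put $\eta=\epsilon/2$, and take $K$ from Theorem 4 with $\tau=1$. Let $P$ be an instance of $\mathrm{Poly}_c(M)$, with $M$ large.

The membership test lets us list an independence system by backtracking, in polynomial time per member. List $\mathcal D_2,\mathcal D_3,\dots$ in turn, and stop as soon as one list exceeds $2^{M/(10K)}$ members. Let $\mathcal D_n$ be the preceding system, and let $N=N_n$. The growth assumptions give

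$$2^{M/(20K)}<N\le2^{M/(10K)},\qquad n=N^{o(1)}.$$

Find an encoding as at the end of A.2. It has length $m\le M/10$. All of this preparation takes time $O(2^{M/2})$.

Now repeat the following trial $\lceil3\cdot2^M/N^{1-\eta}\rceil$ times. Draw $v\in\{0,1\}^M$ uniformly. Fix the last $M-m$ variables of $P$ as in $v$, and use Lemmas 3 and 4 to search the translate of $Y$ given by the first $m$ coordinates of $v$. Repeat each call to the game algorithm $O(M)$ times and take the majority, so that all calls are correct with probability at least $0.99$.

If $P$ has a solution, each trial covers it with probability at least $N^{1-\eta}/2^M$. Some trial then covers it with probability at least $1-e^{-3}$. The trials take total time

$$2^MN^{\eta-1}\cdot N^{1-\epsilon+o(1)}=2^MN^{-\epsilon/2+o(1)}.$$

We can take $\delta=\epsilon/(50K)$. ∎

## C. Results in Section 5

### C.1 Proof of Theorem 7(a)

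We first compute a best response, within $\epsilon/2$, to an attacker distribution $p$. Put $\mu_i=\Pr_{A\sim p}[i\in A]/c$, and place any remaining mass on a dummy point.

On any set of points, the family $\{D\triangle D':D,D'\in\mathcal D\}$ has at most the square of the number of traces of $\mathcal D$. By Theorem 1, its VC dimension is $O(d)$. Apply Theorem 3 to this family with $\alpha=\epsilon/(2c)$. We obtain a sample $J$ of size $O((dc/\epsilon)\log(c/\epsilon))$.

Suppose that the sample is a net. Any two members with $D\cap J=D'\cap J$ then satisfy

$$\Pr_{A\sim p}[A\cap D\ne A\cap D']\le c\,\mu(D\triangle D')<\epsilon/2 .$$

Apart from costs, their expected losses against $p$ differ by at most $\epsilon/2$.

By Theorem 1, $\mathcal D$ has $(c/\epsilon)^{O(d)}$ traces on $J$. Given a partial pattern on $J$, one oracle call minimizes the cost plus a large multiple of the number of disagreements with the pattern. This call decides whether the pattern occurs and, if so, returns a cheapest member with that pattern. Backtracking therefore lists a cheapest member for every trace. The best listed member is within $\epsilon/2$ of a best response.

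Now let the attacker run multiplicative weights [25] for $T=O(\epsilon^{-2}\log|\mathcal A|)$ rounds, using distributions $p_t$. In each round, repeat the procedure above $O(\log T)$ times, and let $D_t$ be the best response found. With probability at least $2/3$, every $D_t$ is within $\epsilon/2$ of optimal.

The cost in a round is the same for all attacks, so it does not affect the regret. Hence

$$\max_A\frac1T\sum_tU(A,D_t)\le\frac1T\sum_t\mathbb E_{A\sim p_t}U(A,D_t)+\frac\epsilon2\le\mathrm{val}+\epsilon .$$

We output the uniform distribution on $D_1,\dots,D_T$. ∎

### C.2 Proof of Theorem 7(b)

Let $J$ be a shattered set of size $d$, and let $\Gamma=(J,E)$ be a graph with at least one edge. Set $B(\{i,j\})=1$ for $\{i,j\}\in E$, and set all other utilities to zero. Give each target of $J$ the cost $1/|E|$, and every other target the cost 0.

Let $\mathrm{vc}(\Gamma)$ be the minimum size of a vertex cover. We claim that

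$$\mathrm{val}=\mathrm{vc}(\Gamma)/|E| .$$

Since $J$ is shattered, some member of $\mathcal D$ meets $J$ in exactly a minimum cover. This proves the upper bound. Conversely, against a uniformly random edge, any $D$ loses

$$\frac{|D\cap J|+\#\{\text{edges not covered by }D\}}{|E|}\ge\frac{\mathrm{vc}(\Gamma)}{|E|},$$

because adding one endpoint of each uncovered edge to $D\cap J$ produces a cover.

By the linear-size reductions of [23], Gap-ETH gives constants $\Delta$ and $\beta>0$ such that approximating $\mathrm{vc}(\Gamma)$ within $\beta d$, on graphs with $d$ vertices and maximum degree at most $\Delta$, needs circuits of size $2^{\Omega(d)}$. Such graphs have $|E|\le\Delta d/2$. An approximation of the value within $\epsilon_0=\beta/\Delta$ solves this problem with only $\mathrm{poly}(d)$ additional gates. ∎
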